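# Stability of Unfolded Laplacian Spectral Embedding: A Short and Self-Contained Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Node embeddings of an evolving network can be compared only if equal behavior leads to equal positions, both within a snapshot and between snapshots. Ezoe, Matsumoto and Hisano proved such a stability theorem for Unfolded Laplacian Spectral Embedding (ULSE), with error $O((\rho n)^{-1/2})$, under a dynamic stochastic block model and a spectral separation condition. We give a shorter proof that compares no singular subspaces. Each snapshot embedding is a normalized adjacency matrix times a factor common to all snapshots, and stability requires only that this factor be bounded. The theorem therefore holds without the separation condition, without block structure, and in every embedding dimension. Under the original hypotheses, one further eigenbasis expansion recovers convergence to the population embedding up to rotation. Only textbook inequalities are assumed, and the required random matrix bound is proved in full.

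## 1 Introduction

A dynamic embedding assigns a point to every node of a network at every time. Gallagher, Jones and Rubin-Delanchy [5] identified two properties that make these points comparable. *Cross-sectional stability* asks that two nodes behaving alike at one time share a position. *Longitudinal stability* asks that a node behaving alike at two times keep its position.

Ezoe, Matsumoto and Hisano [4] introduced ULSE to obtain these properties from normalized Laplacians. Their main result [4, Theorem 1] concerns the variant ULSE-n1. Its proof locates the population spectrum, controls the left and right singular subspaces, aligns both with one rotation, and passes that rotation through three powers of the singular values. This takes five lemmas and six corollaries. It also imports a Davis–Kahan theorem [13] and a Laplacian concentration theorem [3], which in turn rests on a combinatorial bound of Lei and Rinaldo [9].

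In this paper we observe that stability does not depend on where the singular vectors lie. The embedding has the form $-N^{(t)}F$, where $N^{(t)}$ is the normalized adjacency matrix and $F$ does not depend on $t$. We replace $N^{(t)}$ by its population version and *leave $F$ unchanged*. The result is exactly stable, and the error is small as soon as $F$ is bounded. That bound follows from the Laplacian quadratic form of a single snapshot.

Our contributions are the following.

- We prove the main theorem of [4] at the same rate and sparsity level, under weaker hypotheses and with no singular vector perturbation (Theorem 1).
- We recover the particular limit used in [4], the rotated population embedding, from one scalar inequality and without right singular vectors (Theorem 2).
- We apply the first argument to the variant ULSE-n2, whose proof is omitted in [4] (Theorem 3).

## 2 Problem Setup and Stability Conditions

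### 2.1 Dynamic Network Model

Fix the number of snapshots $T$. For $t\in[T]=\{1,\dots,T\}$, let $P^{(t)}$ be a symmetric $n\times n$ matrix of probabilities. Given these matrices, the adjacency matrix $A^{(t)}$ is symmetric, with independent entries $A^{(t)}_{ij}\sim\mathrm{Bernoulli}(P^{(t)}_{ij})$ for $i\le j$. We assume that, for a constant $b>0$ and a sparsity parameter $\rho=\rho(n)\in(0,1]$,

$$
b\rho\le P^{(t)}_{ij}\le\rho\quad\text{for all }i,j,t,\qquad \rho n/\log n\to\infty. \tag{1}
$$

In the *dynamic stochastic block model* (DSBM) of [4], nodes draw independent trajectory labels $z_i\in[K]$ from a fixed distribution $\pi$ with positive entries, and

$$P^{(t)}_{ij}=\rho B^{(t)}_{z_iz_j}.$$

Each $B^{(t)}\in(0,1]^{K\times K}$ is fixed and symmetric, and again $\rho n/\log n\to\infty$. We index $B^{(t)}$ by trajectories, so our $B^{(t)}_{k\ell}$ is the entry written $\mathbf B^{(t)}_{c^{(t)}(k)c^{(t)}(\ell)}$ in [4]. Its rows may repeat, which allows communities to merge and split. The DSBM satisfies (1) with $b=\min_{t,k,\ell}B^{(t)}_{k\ell}$.

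### 2.2 Stability Conditions

Let $D^{(t)}=\operatorname{diag}(A^{(t)}\mathbf 1)$. A tilde marks the population version of an object, built from the $P^{(t)}$ instead of the $A^{(t)}$. Following [4], we consider two conditions on matrices $Y^{(1)},\dots,Y^{(T)}\in\mathbb R^{n\times d}$.

- **(S1) Cross-sectional stability.** $Y^{(t)}_{i:}=Y^{(t)}_{j:}$ whenever $P^{(t)}_{i:}=P^{(t)}_{j:}$.
- **(S2) Longitudinal stability.** $Y^{(t)}_{i:}=Y^{(s)}_{i:}$ whenever $P^{(t)}_{i:}=P^{(s)}_{i:}$ and $\tilde D^{(t)}=\tilde D^{(s)}$.

### 2.3 Notation and Standard Tools

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and

$$\varepsilon=(\rho n)^{-1/2}.$$

A quantity is $O(\varepsilon)$ a.s. if, for a deterministic constant $C$, it is almost surely at most $C\varepsilon$ for all large $n$. Every exceptional event below has probability $n^{-\omega(1)}$, so the Borel–Cantelli lemma applies however different values of $n$ are coupled.

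Besides the Courant–Fischer theorem and Weyl's inequality, we use three textbook facts.

- *Chernoff's bound.* A sum $X$ of independent Bernoulli variables satisfies $\mathbb P(X\le\mathbb EX/2)\le e^{-\mathbb EX/8}$.
- *Hoeffding's inequality.* A sum $X$ of independent variables lying in intervals of lengths $\ell_i$ satisfies $\mathbb P(|X-\mathbb EX|>s)\le2\exp(-2s^2/\sum_i\ell_i^2)$.
- *The net bound* [12, Lemmas 5.2 and 5.4]. There is a set $\mathcal N$ of at most $9^q$ unit vectors in $\mathbb R^q$ such that $\|R\|\le2\max_{x\in\mathcal N}|x^\top Rx|$ for every symmetric $q\times q$ matrix $R$.

## 3 The Unfolded Laplacian Embeddings

This section recalls the two constructions of [4].

### 3.1 ULSE-n1

Put

$$
N^{(t)}=(D^{(t)})^{-1/2}A^{(t)}(D^{(t)})^{-1/2},\qquad L^{(t)}=I-N^{(t)},\qquad \mathcal L=[L^{(1)}\mid\cdots\mid L^{(T)}].
$$

Take any singular value decomposition of $\mathcal L$, with singular values $\sigma_1\le\dots\le\sigma_n$. Let $\Sigma=\operatorname{diag}(\sigma_2,\dots,\sigma_{d+1})$, and let $U$ and $V$ hold the corresponding left and right singular vectors. Split $V$ into blocks $V^{(t)}\in\mathbb R^{n\times d}$. The anchor and dynamic embeddings are

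$$
\hat X=U\Sigma^{1/2},\qquad \hat Y^{(t)}=V^{(t)}\Sigma^{1/2}-U\Sigma^{-1/2}.
$$

The proofs show that all these inverses exist a.s. for large $n$. The relation $V\Sigma=\mathcal L^\top U$ reads blockwise as $V^{(t)}\Sigma=(I-N^{(t)})U$. Hence

$$
\hat Y^{(t)}=-N^{(t)}U\Sigma^{-1/2},\qquad\text{and likewise}\qquad \tilde Y^{(t)}=-\tilde N^{(t)}\tilde U\tilde\Sigma^{-1/2}. \tag{2}
$$

### 3.2 ULSE-n2

With $D^{(1:T)}=\sum_tD^{(t)}$, put

$$
L^{(t)}_{\mathrm{n2}}=-(D^{(1:T)})^{-1/2}A^{(t)}(D^{(t)})^{-1/2},\qquad \mathcal L_{\mathrm{n2}}=[L^{(1)}_{\mathrm{n2}}\mid\cdots\mid L^{(T)}_{\mathrm{n2}}].
$$

For this variant, $U,\Sigma,V$ correspond to the $d$ largest singular values of $\mathcal L_{\mathrm{n2}}$, and $\hat Y^{(t)}=V^{(t)}\Sigma^{1/2}$.

### 3.3 Community Level Operators

In the DSBM, a positive probability vector $p\in\mathbb R^K$ defines $T$ weight matrices $(p_kp_\ell B^{(t)}_{k\ell})_{k,\ell}$. Using them in place of the $A^{(t)}$ in the definitions of $\mathcal L$ and $\mathcal L_{\mathrm{n2}}$ gives $K\times KT$ matrices $\mathcal M(p)$ and $\mathcal M_{\mathrm{n2}}(p)$, with blocks $M^{(t)}(p)$ and $M^{(t)}_{\mathrm{n2}}(p)$. Both are continuous in $p$. Let $\bar\lambda_1\le\dots\le\bar\lambda_K$ be the singular values of $\mathcal M(\pi)$.

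## 4 Theoretical Guarantees

### 4.1 Guarantees for ULSE-n1

**Theorem 1 (Stability).** *Assume (1), and let $1\le d\le n-1$. There are matrices $Y^{(t)}\in\mathbb R^{n\times d}$ satisfying (S1) and (S2) such that the ULSE-n1 embeddings obey*

$$\max_{t\in[T]}\|\hat Y^{(t)}-Y^{(t)}\|=O\big((\rho n)^{-1/2}\big)\quad\text{a.s.}$$

*The implied constant depends only on $b$.*

Theorem 1 of [4] is the special case in which the model is a DSBM, $d=K-1$, and

$$0\le\bar\lambda_1<\bar\lambda_2\le\dots\le\bar\lambda_K<\sqrt T. \tag{3}$$

Our matrices $Y^{(t)}$ depend on the sample through $U\Sigma^{-1/2}$, whereas those of [4] depend on it through a rotation. Under (3) that more specific choice is also available. The next result, which contains Theorems 2 and 3 of [4], shows this.

**Theorem 2 (Convergence to the population embedding).** *Assume the DSBM with $K\ge2$ and (3), and let $d=K-1$. There is an orthogonal $d\times d$ matrix $W$ such that*

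$$\max_{t\in[T]}\|\hat Y^{(t)}-\tilde Y^{(t)}W\|=O(\varepsilon),\qquad\|\hat X-\tilde XW\|=O(\varepsilon)\quad\text{a.s.}$$

*The matrices $\tilde Y^{(t)}$ and $\tilde Y^{(t)}W$ satisfy (S1) and (S2).*

Theorem 2 is proved in Appendix B and is not needed for Theorem 1. The edge noise enters both proofs only through the following estimate, proved in Appendix A.

**Lemma 1 (Deviation bound).** *Under (1), all degrees are a.s. positive for large $n$, and*

$$\delta:=\max_t\|N^{(t)}-\tilde N^{(t)}\|=O(\varepsilon)\quad\text{a.s.},$$

*with a constant depending only on $b$. Also $\max_t\|L^{(t)}_{\mathrm{n2}}-\tilde L^{(t)}_{\mathrm{n2}}\|=O(\varepsilon)$ a.s.*

*Proof of Theorem 1.* We first bound $\sigma_2$ from below. Let $x\perp\mathbf 1$ and $y=(\tilde D^{(1)})^{1/2}x$. By (1),

$$
y^\top\tilde L^{(1)}y=\tfrac12\sum_{i,j}P^{(1)}_{ij}(x_i-x_j)^2\ge b\rho n\|x\|^2\ge b\|y\|^2 .
$$

Therefore $\|\mathcal L^\top y\|\ge\|L^{(1)}y\|\ge(b-\delta)\|y\|$. These vectors $y$ form a subspace of dimension $n-1$, so Courant–Fischer gives $\sigma_2\ge b-\delta$. By Lemma 1, $\sigma_2\ge b/2$ a.s. for large $n$.

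Now define

$$Y^{(t)}=-\tilde N^{(t)}U\Sigma^{-1/2}.$$

By (2), $\|\hat Y^{(t)}-Y^{(t)}\|\le\delta\,\sigma_2^{-1/2}=O(\varepsilon)$ for every $t$. Finally,

$$
\tilde N^{(t)}_{i:}=\big(P^{(t)}_{i:}\mathbf 1\big)^{-1/2}\,P^{(t)}_{i:}\,(\tilde D^{(t)})^{-1/2} \tag{4}
$$

is determined by $P^{(t)}_{i:}$ and $\tilde D^{(t)}$, while the factor $U\Sigma^{-1/2}$ is the same for all $i$ and $t$. This gives (S1) and (S2). ∎

### 4.2 Guarantees for ULSE-n2

The same choice of $Y^{(t)}$ handles the second normalization. The result below is Theorem 4 of [4]. That paper gives no formula for the community level operator of this variant, and we take it to be $\mathcal M_{\mathrm{n2}}(\pi)$.

**Theorem 3 (Stability under aggregated normalization).** *Assume the DSBM, suppose that $\mathcal M_{\mathrm{n2}}(\pi)$ has rank $K$, and let $d=K$. There are matrices $Y^{(t)}$ such that the ULSE-n2 embeddings obey $\max_t\|\hat Y^{(t)}-Y^{(t)}\|=O(\varepsilon)$ a.s., and $Y^{(t)}_{i:}=Y^{(s)}_{j:}$ whenever $P^{(t)}_{i:}=P^{(s)}_{j:}$.*

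The case $s=t$ is (S1), and the case $i=j$ is (S2) without the condition on degrees. The proof is in Appendix C.

## 5 Related Work

The stability conditions originate with Gallagher et al. [5], who established them for the unfolded adjacency embedding of Jones and Rubin-Delanchy [6]. ULSE and its block model guarantees are due to Ezoe et al. [4], whose proof is the only earlier one we know. The population half of (2) and the row formula (4) appear there. Modell et al. [10] also view unfolded embeddings as connectivity profiles projected on a common learned subspace. Both papers compare the learned subspace with a population subspace under an eigengap assumption. Theorem 1 removes that step.

Lemma 1 is not new, and we prove it so that no difficulty is left inside a citation. The adjacency estimate behind it is that of Lei and Rinaldo [9, Theorem 5.2], from which Deng, Ling and Strohmer [3, Theorem 3.1] derived concentration of the normalized Laplacian. Our proof of the adjacency estimate specializes the moment comparison of Bandeira and van Handel [1, Proposition 2.1]. We replace their Gaussian matrix by a skewed two-point matrix, a device we recall from the treatment of bounded entries by Latała, van Handel and Youssef [8].

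In Appendix B, the reduction to a $K\times K$ matrix is standard for block models [11] and is also used in [4]. The eigenbasis expansion is the calculation underlying Kittaneh's inequality for Lipschitz functions of normal operators [7] and the Frobenius form of the Davis–Kahan theorem [2]. Here it controls the subspace and the singular value scaling at once.

## 6 Conclusion

Stability of ULSE-n1 follows from concentration of the normalized adjacency matrices and a lower bound on one singular value, which the positivity of the edge probabilities already supplies. Block structure and spectral separation are used only to identify the common factor $U\Sigma^{-1/2}$ with its population counterpart. Without them the embedding is still stable, although it need not distinguish nodes that behave differently.

# Appendix

## A Proof of Lemma 1

Condition on the matrices $P^{(t)}$. All probability bounds below are uniform over matrices satisfying (1).

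**Step 1: the adjacency matrix.** Fix $t$, and put $E=A^{(t)}-P^{(t)}$ and $r=\lceil\rho n\rceil$. We compare $E$ with a symmetric $2r\times2r$ matrix $R$ whose entries on and above the diagonal are independent, equal to $2$ with probability $1/3$ and to $-1$ otherwise. Both matrices have centered entries. For every integer $q\ge2$,

$$
|\mathbb E E_{ij}^q|\le\mathbb EE_{ij}^2\le\rho,\qquad \mathbb ER_{ij}^q=\frac{2^q+2(-1)^q}{3}\ge1 .
$$

Expand $\mathbb E\operatorname{tr}E^{2r}$ and $\mathbb E\operatorname{tr}R^{2r}$ as sums over closed walks of length $2r$, with undirected edges and loops allowed. Only walks that traverse each of their edges at least twice contribute. Such a walk on $v$ vertices has at least $v-1$ and at most $r$ distinct edges, so $v\le r+1$. It contributes at most $\rho^{v-1}$ for $E$ and at least $1$ for $R$. Let $w_v$ be the number of these walks whose vertex set is exactly $[v]$. For $v\le r+1$,

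$$
\binom nv\rho^{v-1}\le\frac{n\,r^{v-1}}{v!}\le\frac n{2r}\binom{2r}v .
$$

Consequently

$$
\mathbb E\|E\|^{2r}\le\mathbb E\operatorname{tr}E^{2r}\le\sum_{v=1}^{r+1}\binom nv\rho^{v-1}w_v\le\frac n{2r}\sum_{v=1}^{r+1}\binom{2r}vw_v\le\frac n{2r}\,\mathbb E\operatorname{tr}R^{2r}\le n\,\mathbb E\|R\|^{2r}.
$$

For a unit vector $x$, the form $x^\top Rx$ is a linear combination of the $R_{ij}$ with $i\le j$. Its squared coefficients sum to $\sum_ix_i^4+4\sum_{i<j}x_i^2x_j^2\le2$. Hoeffding's inequality gives $\mathbb P\big((x^\top Rx)^2>u\big)\le2e^{-u/9}$, so

$$\mathbb E(x^\top Rx)^{2r}\le\int_0^\infty2ru^{r-1}e^{-u/9}\,du=2\cdot9^r\,r!\le2(9r)^r.$$

By the net bound, $\mathbb E\|R\|^{2r}\le2^{2r}\cdot9^{2r}\cdot2(9r)^r=2(54\sqrt r)^{2r}$. Markov's inequality now yields $\mathbb P(\|E\|>108\sqrt r)\le2n4^{-r}$, which is $n^{-\omega(1)}$ by (1). Hence

$$\eta:=\max_t\|A^{(t)}-P^{(t)}\|=O(\sqrt{\rho n})\quad\text{a.s.}$$

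**Step 2: normalization.** Put $m=b\rho n/2$. Every population degree is at least $2m$. By Chernoff's bound, every sample degree is at least $m$ outside an event of probability at most $Tne^{-b\rho n/8}=n^{-\omega(1)}$. We work outside this event.

Fix $t$, drop it from the notation, and let $S=D^{-1/2}$ and $\tilde S=\tilde D^{-1/2}$. Both have norm at most $m^{-1/2}$. The mean value theorem gives

$$\|S-\tilde S\|_F\le\tfrac12m^{-3/2}\|(A-P)\mathbf 1\|\le\tfrac12m^{-3/2}\sqrt n\,\eta.$$

The matrix $S-\tilde S$ is diagonal and the rows of $P$ have norm at most $\rho\sqrt n$. Therefore

$$\|P(S-\tilde S)\|=\|(S-\tilde S)P\|\le\rho\sqrt n\,\|S-\tilde S\|_F\le\frac{\eta}{b\sqrt m}.$$

The identity

$$N-\tilde N=S(A-P)S+(S-\tilde S)PS+\tilde SP(S-\tilde S) \tag{5}$$

then gives $\delta\le(1+2/b)\,\eta/m=O(\varepsilon)$.

For ULSE-n2, use aggregated degrees in the leftmost factor of each term of (5). These degrees are also at least $m$, and their vector is within $T\sqrt n\,\eta$ of its mean. The bound becomes $(1+(T+1)/b)\,\eta/m=O(\varepsilon)$. ∎

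## B Proof of Theorem 2

The stability assertions follow from (2) and (4). All statements below hold a.s. for large $n$.

Put $J=\{2,\dots,K\}$ and $H=\mathcal L\mathcal L^\top=\sum_t(L^{(t)})^2$. Normalized Laplacians have norm at most $2$, so $\|H-\tilde H\|\le4T\delta=O(\varepsilon)$ by Lemma 1.

**Step 1: the spectrum.** Let $n_k$ count the nodes with label $k$, and put $p_k=n_k/n$. Hoeffding's inequality gives $p\to\pi$ a.s. The $n\times K$ matrix $\Theta$ with entries $\Theta_{ik}=n_k^{-1/2}\mathbf 1\{z_i=k\}$ has orthonormal columns. A node with label $k$ has population degree $\rho n\beta^{(t)}_k$, where $\beta^{(t)}=B^{(t)}p$. So for $z_i=k$ and $z_j=\ell$,

$$
\tilde N^{(t)}_{ij}=\frac{B^{(t)}_{k\ell}}{n\sqrt{\beta^{(t)}_k\beta^{(t)}_\ell}}=\frac{(I-M^{(t)}(p))_{k\ell}}{\sqrt{n_kn_\ell}}. \tag{6}
$$

Thus $\tilde L^{(t)}=\Theta M^{(t)}(p)\Theta^\top+(I-\Theta\Theta^\top)$, and

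$$\tilde H=\Theta\,\mathcal M(p)\mathcal M(p)^\top\Theta^\top+T(I-\Theta\Theta^\top).$$

By continuity and (3), $\tilde\sigma_i\to\bar\lambda_i$ for $i\le K$, and $\tilde\sigma_i=\sqrt T$ for $i>K$. Weyl's inequality then gives $\sigma_j\to\bar\lambda_j$ for $j\in J$. By (3) again, there is a constant $\gamma>0$ such that

$$
\sigma_j^2,\ \tilde\sigma_j^2\in[\gamma,T],\qquad|\sigma_j^2-\tilde\sigma_i^2|\ge\gamma\qquad(j\in J,\ i\notin J). \tag{7}
$$

**Step 2: one eigenbasis expansion.** Fix $a\in\{-\frac12,0,\frac12\}$. Put $f_i=\tilde\sigma_i^{\,a}$ for $i\in J$ and $f_i=0$ otherwise. There is a constant $C$ with

$$|\sigma_j^a-f_i|\le C\,|\sigma_j^2-\tilde\sigma_i^2|\qquad(j\in J,\ i\in[n]). \tag{8}$$

For $i\in J$, this holds because $x\mapsto x^{a/2}$ is Lipschitz on $[\gamma,T]$. For $i\notin J$, the left side is bounded and (7) applies.

Let $u_j$, $j\in J$, be the columns of $U$. Extend the columns of $\tilde U$ to an orthonormal basis $(\tilde u_i)_{i\in[n]}$ with $\tilde H\tilde u_i=\tilde\sigma_i^2\tilde u_i$, and set $G=\tilde U^\top U$. The column of $U\Sigma^a-\tilde U\tilde\Sigma^aG$ indexed by $j\in J$ is

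$$\sum_{i=1}^n(\sigma_j^a-f_i)\,(\tilde u_i^\top u_j)\,\tilde u_i,\qquad\text{whereas}\qquad(H-\tilde H)u_j=\sum_{i=1}^n(\sigma_j^2-\tilde\sigma_i^2)\,(\tilde u_i^\top u_j)\,\tilde u_i.$$

By (8), each of the $K-1$ columns has norm at most $C\|H-\tilde H\|$. Hence

$$\|U\Sigma^a-\tilde U\tilde\Sigma^aG\|=O(\varepsilon). \tag{9}$$

**Step 3: the rotation.** For a unit vector $x$ we have $\|Ux\|=1$ and $\|\tilde UGx\|=\|Gx\|$. So (9) with $a=0$ shows that every singular value of $G$ is $1+O(\varepsilon)$. Replacing these singular values by $1$ gives an orthogonal matrix $W$ with $\|G-W\|=O(\varepsilon)$. Since $\|\tilde\Sigma^a\|$ is bounded by (7), the estimate (9) holds with $W$ in place of $G$.

The case $a=\frac12$ is the claim about $\hat X$. The case $a=-\frac12$, together with (2) and $\|\tilde N^{(t)}\|\le1$, gives

$$
\|\hat Y^{(t)}-\tilde Y^{(t)}W\|\le\delta\,\sigma_2^{-1/2}+\|U\Sigma^{-1/2}-\tilde U\tilde\Sigma^{-1/2}W\|=O(\varepsilon)
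$$

for every $t$. ∎

## C Proof of Theorem 3

Keep $p$ and $\Theta$ from Appendix B. The computation (6), with $\sum_s\beta^{(s)}_k$ in place of $\beta^{(t)}_k$, gives $\tilde L^{(t)}_{\mathrm{n2}}=\Theta M^{(t)}_{\mathrm{n2}}(p)\Theta^\top$. The $K$ largest singular values of $\tilde{\mathcal L}_{\mathrm{n2}}$ are therefore those of $\mathcal M_{\mathrm{n2}}(p)$. By the rank assumption, they converge a.s. to positive limits. Lemma 1 and Weyl's inequality then give $\|\Sigma^{-1/2}\|=O(1)$ a.s.

From $V\Sigma=\mathcal L_{\mathrm{n2}}^\top U$ we get $\hat Y^{(t)}=(L^{(t)}_{\mathrm{n2}})^\top U\Sigma^{-1/2}$. Define $Y^{(t)}=(\tilde L^{(t)}_{\mathrm{n2}})^\top U\Sigma^{-1/2}$. Lemma 1 gives $\max_t\|\hat Y^{(t)}-Y^{(t)}\|=O(\varepsilon)$ a.s. Moreover,

$$Y^{(t)}_{i:}=-\big(P^{(t)}_{i:}\mathbf 1\big)^{-1/2}\,P^{(t)}_{i:}\,(\tilde D^{(1:T)})^{-1/2}\,U\Sigma^{-1/2}$$

depends on $(i,t)$ only through $P^{(t)}_{i:}$. ∎
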